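\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,times,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\KL}{\textnormal{\textsc{kl}}}
\newcommand{\mf}{\textnormal{\textsc{mf}}}
\newcommand{\pfm}{\textnormal{\textsc{pfm}}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp limits on the gains of partially-factorized\\ variational Bayes for probit regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partially-factorized variational Bayes is known to improve on mean-field variational Bayes for the joint posterior of the coefficients and augmented data in probit regression. This guarantee does not order the two approximations of the coefficients alone, or the resulting predictions. We determine how far it extends, for centred isotropic Gaussian priors and arbitrary designs and responses. For the coefficients, the Kullback--Leibler error of the partially-factorized solution never exceeds that of mean-field, even if the latter is optimally recentred. Among datasets with mean-field error at most $t$, the worst partially-factorized error is asymptotic to $4t^2$ as $t\to0$, and always lies within $(\log2)/2$ of $t$. For prediction the ordering fails. Measure error by the largest Kolmogorov distance over all linear predictors. Among designs of rank at most $d$ with mean-field error at most $\eps$, the worst partially-factorized error has exact order $\min(1,\eps^2+d^{1/2}\eps^{5/2})$. In particular, we construct random-intercept models of growing size in which all mean-field predictive probabilities are asymptotically exact, while the partially-factorized mean of one coefficient is wrong by a diverging number of posterior standard deviations.\\

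\noindent\textit{Some key words:} Collapsed variational inference; Data augmentation; Log-concavity; Lower bound; Probit regression; Variational Bayes.
\end{abstract}

\section{Introduction}\label{sec1}

The usual argument for enlarging a variational family is that the optimal divergence can only decrease. When the model has been augmented with latent data, this argument concerns a joint distribution, most of whose coordinates are later discarded. The marginal error for the parameters is at most the joint error, but a smaller upper bound need not correspond to a smaller error. It is therefore unclear what a richer family guarantees for the quantities that are reported.

Probit regression is a natural setting for this question. Under a Gaussian prior the posterior of the coefficients $\beta$ is unified skew-normal \citep{durante2019}, and exact calculations become expensive as the sample size $n$ grows. The mean-field approximation of \citet{consonni2007} makes $\beta$ independent of the augmented data $z$ of \citet{albert1993}. \citet{fasano2022} proposed to retain the exact conditional law of $\beta$ given $z$, and to factorize only the law of $z$. Their Proposition 1 shows that this cannot increase the joint Kullback--Leibler divergence. For fixed $n$ and a diverging number $p$ of random predictors, they give conditions under which their predictive probabilities become uniformly exact while those of mean-field do not. Their experiments indicate more, since the gain for $\beta$ and for prediction appears at every combination of $n$ and $p$ examined. The method has since been extended to multinomial probit, tobit and related models \citep{fasanodurante2022,anceschi2023}.

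To our knowledge, the available theory does not establish whether these gains hold in general. The classical comparisons between collapsed and mean-field inference concern evidence lower bounds, and hence joint divergences \citep{teh2007,mukherjee2009,hensman2012}. \citet{goplerud2025} prove that partial factorization reduces variance underestimation in balanced mixed models, but their analysis is for Gaussian targets, where both methods have exact means. \citet{lacker2024} bound the divergence of the best product approximation to a strongly log-concave law, and \citet{lee2025} control linear statistics around their mean-field centring for bounded spins with weak quadratic interactions. Both works study a single approximation under conditions on the target. \citet{pozza2024} obtain a finite-sample improvement for a different construction, which skews a symmetric approximation, while \citet{caprio2026} study the convergence of the mean-field probit algorithm. In the opposite direction, \citet{turner2011} showed through time-series examples that tighter variational bounds can give more biased parameter estimates.

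In Section~\ref{sec22} we prove that the Kullback--Leibler error of mean-field for $\beta$ alone is bounded below by the entire joint error of the partially-factorized solution. This holds for every dataset. We then find the size of the guaranteed gain. A small error is squared, with optimal constant $4$, whereas a large error may fall by less than $(\log2)/2$.

In Section~\ref{sec23} we show that no such ordering holds for prediction, and we find the exact order of the worst case. For the largest Kolmogorov distance over linear predictors, two thresholds appear in terms of the rank $d$ of the design. Partial factorization improves on mean-field whenever the mean-field error is $o(d^{-1/3})$, and is asymptotically exact whenever that error is $o(d^{-1/5})$. Neither exponent can be improved. Beyond the second threshold, the conclusions of Theorem 1(c) and Corollary 2 of \citet{fasano2022} can hold with the roles of the two methods exchanged. Section~\ref{sec3} gives the designs that attain our bounds. All proofs are in the Supplementary Material.

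\section{Comparison of the two approximations for arbitrary designs}\label{sec2}

\subsection{Model formulation and variational approximations}\label{sec21}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We consider the model
\begin{equation}\label{model}
y_i=1(z_i>0),\qquad (z_i\mid\beta)\sim\N(x_i^\T\beta,1)\quad(i=1,\ldots,n),\qquad\beta\sim\N_p(0,\nu^2I_p),
\end{equation}
with the $z_i$ conditionally independent. A \emph{dataset} is any choice of $n$, $p$, $\nu>0$, $y\in\{0,1\}^n$ and a nonzero $n\times p$ matrix $X$ with rows $x_i^\T$. Its rank is the rank of $X$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

Set $V=(\nu^{-2}I_p+X^\T X)^{-1}$. Both approximations minimize $\KL\{q(\beta,z)\,\|\,p(\beta,z\mid y)\}$. The mean-field solution $q_\mf$ does so over densities $q(\beta)q(z)$. Its marginal for $\beta$ is $\N_p(\hat\beta,V)$, where $\hat\beta$ is the posterior mode \citep{consonni2007,armagan2011}. The partially-factorized solution $q_\pfm$ does so over densities $q(\beta\mid z)\prod_iq(z_i)$. By Theorem 2 of \citet{fasano2022}, $q_\pfm(\beta\mid z)$ is the exact conditional $\N_p(VX^\T z,V)$, and $q_\pfm(z)$ is the best product approximation to $p(z\mid y)$, whose factors are truncated normals.

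\subsection{Kullback--Leibler error for the coefficients}\label{sec22}

The errors of interest are the marginal divergences
\[
\KL_\mf=\KL\{q_\mf(\beta)\,\|\,p(\beta\mid y)\},\qquad\KL_\pfm=\KL\{q_\pfm(\beta)\,\|\,p(\beta\mid y)\}.
\]
Neither method minimizes its marginal divergence, so the nesting of the two families does not order these quantities. They are nevertheless always ordered.

\begin{theorem}\label{thm1}
For every dataset and every $\mu\in\R^p$,
\[
\KL_\pfm\le\KL\{q_\pfm(\beta,z)\,\|\,p(\beta,z\mid y)\}<\KL\{\N_p(\mu,V)\,\|\,p(\beta\mid y)\}.
\]
In particular, $\KL_\pfm<\KL_\mf$.
\end{theorem}

Taking $\mu=\hat\beta$ strengthens Proposition 1 of \citet{fasano2022}, whose right-hand side is the joint mean-field error. Since $\mu$ is arbitrary, correcting the over-shrinkage of the mode is never enough to close the gap, even if the exact posterior mean is known. The proof reduces the comparison to one scalar inequality for each observation.

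To quantify the gain, define
\[
\Psi(t)=\sup\{\KL_\pfm:\ \text{datasets with }\KL_\mf\le t\}\qquad(t>0).
\]
Thus $\Psi$ is the smallest nondecreasing function for which $\KL_\pfm\le\Psi(\KL_\mf)$ always holds.

\begin{theorem}\label{thm2}
The function $\Psi$ satisfies
\begin{description}
\item{(a)} $t-(\log2)/2<\Psi(t)\le t$ for every $t>0$;
\item{(b)} $\Psi(t)/t^2\to4$ as $t\to0$.
\end{description}
Consequently, $\KL_\pfm\le C\,\KL_\mf^2$ for every dataset.
\end{theorem}

By part (a), the inequality $\KL_\pfm<\KL_\mf$ cannot be improved by any constant factor. By part (b), partial factorization squares a small mean-field error, uniformly in $n$, $p$, the prior variance and the design. The constant comes from the matrix $F$ of fractions of missing information at the mode \citep{dempster1977}, defined in \eqref{defF}. We show that, as $\KL_\mf\to0$,
\[
\KL_\mf\ge\{1-o(1)\}\tr(F^2)/4,\qquad\KL_\pfm\le\{1+o(1)\}\{\tr(F^2)\}^2/4.
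\]
The second bound reflects the fact that $q_\pfm(z)$ omits only products of pairs of centred latent variables. In passing from $z$ to $\beta$, each of the two factors is attenuated by Gaussian noise.

\subsection{Error in predictive probabilities}\label{sec23}

In high dimensions a divergence can be large although every prediction is accurate. We therefore also consider
\begin{equation}\label{defe}
e_\mf=\sup_{x\in\R^p,\,t\in\R}\big|\pr_{q_\mf}(x^\T\beta\le t)-\pr(x^\T\beta\le t\mid y)\big|,
\end{equation}
and define $e_\pfm$ in the same way. This is also the largest error in the predictive probability $E\{\Phi(x^\T\beta+t)\}$ over new predictors $x$ and offsets $t$. One inequality follows by averaging over the probit noise, and the other by scaling $(x,t)$ to infinity. Restricting the predictive error to $t=0$ gives the criterion of \citet{fasano2022}, which we denote by $e^0_\mf\le e_\mf$ and $e^0_\pfm\le e_\pfm$.

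\begin{theorem}\label{thm3}
For an integer $d\ge1$ and $\eps\in(0,1]$, let $\mathcal E(d,\eps)$ be the supremum of $e_\pfm$ over datasets of rank at most $d$ with $e_\mf\le\eps$. Then
\[
c\min(1,\eps^2+d^{1/2}\eps^{5/2})\le\mathcal E(d,\eps)\le C\min(1,\eps^2+d^{1/2}\eps^{5/2}).
\]
\end{theorem}

The term $\eps^2$ is the counterpart of Theorem~\ref{thm2}(b). The other term comes from small errors in the means of many latent variables, which can accumulate in one direction of the coefficient space. It produces the following thresholds.

\begin{corollary}\label{cor1}
(a) Along any sequence of datasets with ranks $d$, if $d\,e_\mf^3\to0$ then $e_\pfm=o(e_\mf)$, and if $d\,e_\mf^5\to0$ then $e_\pfm\to0$.

(b) If $\eps\to0$ and $d\eps^3\to\infty$, there are datasets of rank at most $d$ with $e_\mf\le\eps$ and $e_\pfm/\eps\to\infty$.

(c) If $\eps\to0$ and $d\eps^5\to\infty$, there are datasets of rank at most $d$ with
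\[
e^0_\mf\le e_\mf\le\eps,\qquad e^0_\pfm\to1/2,\qquad e_\pfm\to1.
\]
For one coefficient, the exact and mean-field marginals both converge to $\N(0,1)$, while the partially-factorized marginal has variance tending to $1$ and mean tending to $\infty$.
\end{corollary}

The datasets in part (c) still satisfy Theorem~\ref{thm1}. Partial factorization gives the smaller divergence for the whole vector $\beta$, and yet it reports with near certainty the sign of an effect on which the posterior is undecided. There is no conflict with the theorems of \citet{fasano2022}, which keep $n$ fixed and assume a random design.

\section{Extremal designs}\label{sec3}

Two constructions give all the lower bounds in Theorems~\ref{thm2} and~\ref{thm3}. The first has a single coefficient. Write $k(f)=-\{f+\log(1-f)\}/2$ for $f\in(0,1)$.

\begin{proposition}\label{prop1}
Let $p=1$, $\nu=1$, $y_i=1$ and $x_i=(s/n)^{1/2}$ $(i=1,\ldots,n)$. For every $f\in(0,1)$ there is $s>0$ such that, as $n\to\infty$, the mean-field, partially-factorized and exact laws of $V^{-1/2}(\beta-\hat\beta)$ converge weakly to
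\[
\N(0,1),\qquad\N(0,1+f),\qquad\N\{0,(1-f)^{-1}\},
\]
respectively. Moreover, $\KL_\mf\to k(f)$ and $\liminf\KL_\pfm\ge k(f^2)$.
\end{proposition}

Here the exact variance is $1+f+f^2+\cdots$. Mean-field retains one term of this series and partial factorization retains two, which helps greatly when $f$ is small and little when $f$ is close to $1$.

The second construction is a random-intercept model with $\nu=1$, one shared coefficient $\beta_0$, and $m$ groups of each of two types $r=1,2$. Group $j$ of type $r$ has its own coefficient $\beta_{rj}$ and contains $r$ successes and $r$ failures, with linear predictors
\begin{equation}\label{design}
\gamma_r\beta_{rj}+\alpha_r\beta_0\quad\text{for the successes},\qquad\gamma_r\beta_{rj}-\alpha_r\beta_0\quad\text{for the failures}.
\end{equation}
Given $\gamma>0$, we take $\gamma_1=\gamma$, $\alpha_1=2\alpha$ and $\alpha_2=-\alpha$, where $\alpha=\gamma m^{-1/2}$. Then $n=6m$ and the rank is $p=2m+1$. Appending zero columns changes none of the errors, so the same examples exist with $p/n$ arbitrarily large.

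\begin{proposition}\label{prop2}
For every sufficiently small $\gamma>0$ there is $\gamma_2>0$, with $\gamma_2^2=\gamma^2+4\gamma^4/\pi+O(\gamma^6)$, such that for every $m\ge1$ the design \eqref{design} satisfies
\begin{description}
\item{(a)} $\hat\beta=0$, $\|V-I_p\|\le C\gamma^2$ and $e_\mf\le C\gamma^2$;
\item{(b)} $E_{q_\pfm}(\beta_0)\ge c\,m^{1/2}\gamma^5$ and $|\var_{q_\pfm}(\beta_0)-1|\le C\gamma^2$;
\item{(c)} $\pr_{q_\pfm}(\beta_0>0)-\pr(\beta_0>0\mid y)\ge c\min(1,m^{1/2}\gamma^5)-C(\gamma^4+m^{-1/2}\gamma^3)$.
\end{description}
\end{proposition}

The two types of group pull $\beta_0$ in opposite directions. The choice of $\alpha_1$ and $\alpha_2$ makes their scores cancel at the mode, and the choice of $\gamma_2$ makes them cancel after the random intercepts are integrated out. Mean-field and the exact posterior therefore agree. Partial factorization instead adjusts each score through the leverage $x_i^\T Vx_i$, which is the variance that the linear predictor would have if $z$ were observed. The leverages of the two types differ by at least $\gamma^4/2$. As in the incidental parameter problem of \citet{neyman1948}, the resulting imbalance accumulates over the groups.

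\section{Future research directions}\label{sec4}

Theorem~\ref{thm2} determines $\Psi$ asymptotically at both ends of its range, but not at intermediate values. We also do not know whether $t-\Psi(t)$ tends to $(\log2)/2$ as $t\to\infty$. The design in Proposition~\ref{prop2} is tuned so that the mean-field bias cancels. It settles the worst case, but does not show that reversals are frequent, and conditions on random designs that exclude them would be useful. Finally, our proofs rely on the Gaussian form of the augmentation in \eqref{model}. Whether Theorem~\ref{thm1} has a counterpart for logistic regression, or for scale mixtures of Gaussian priors, remains to be studied.

\appendix
\section*{Supplementary Material}
Section~\ref{secA} fixes the notation and gives three lemmas. Section~\ref{secB} proves the results of the article.

\section{Notation and preliminary lemmas}\label{secA}

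Multiplying $x_i$ and $z_i$ by $2y_i-1$ changes none of the three laws of $\beta$, so we assume that all $y_i=1$. Throughout, $G$ is a standard Gaussian variable or vector independent of $z$, $\phi_p$ is the $\N_p(0,I_p)$ density, and $\|\cdot\|$ is the Euclidean or operator norm. Let
\[
\theta=V^{-1/2}\beta,\quad a_i=V^{1/2}x_i,\quad A=(a_1,\ldots,a_n),\quad H=A^\T A,\quad h_i=\|a_i\|^2,\quad H^\circ=H-\diag(h_i).
\]
Then $\|H\|<1$. For $h<1$ define
\[
K_h(t)=\log\int_0^\infty\exp(tz+hz^2/2)\phi(z)\,dz,\qquad K(t)=K_0(t)=t^2/2+\log\Phi(t),
\]
and write $\lambda=\phi/\Phi$, so that $K'(t)=t+\lambda(t)$. The joint posterior density of $(\theta,z)$ is $Z^{-1}\phi_p(\theta)\phi_n(z)\exp(\theta^\T Az)$ on $\R^p\times(0,\infty)^n$, for a constant $Z$. Its marginals
\[
\Pi(\theta)=Z^{-1}\phi_p(\theta)\exp\Big\{\sum_iK(a_i^\T\theta)\Big\},\qquad P(z)=Z^{-1}\phi_n(z)\exp(z^\T Hz/2)
\]
are log-concave. Given $\theta$, the $z_i$ are independent with means $K'(a_i^\T\theta)$ and variances $K''(a_i^\T\theta)$.

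For $t\in\R^n$ let $M(t)$ have entries $K_{h_i}'(t_i)$. In this notation, Theorem 2 of \citet{fasano2022} states that $Q=q_\pfm(z)$ is the product of the densities proportional to
\begin{equation}\label{fixed}
\phi(z_i)\exp\{(H^\circ\bar z)_iz_i+h_iz_i^2/2\}1(z_i>0),\qquad\text{where }\bar z=E_Q(z)\text{ solves }\bar z=M(H^\circ\bar z).
\end{equation}
We write $v_i=\var_Q(z_i)=K''_{h_i}\{(H^\circ\bar z)_i\}$. The exact and partially-factorized laws of $\theta$ are those of $Az+G$ with $z\sim P$ and $z\sim Q$, respectively. The mean-field law is $\N_p(\hat\theta,I_p)$, where $\hat\theta$ is the mode of $\Pi$. Finally, set
\begin{equation}\label{defF}
\eta_i=a_i^\T\hat\theta,\qquad D_i=K''(\eta_i),\qquad F=\sum_iD_ia_ia_i^\T,\qquad f=\|F\|,\qquad\tau^2=\tr(F^2),
\end{equation}
with $D=\diag(D_i)$ and $\|u\|_D=\|D^{-1/2}u\|$. Since $0<D_i\le1$, we have $f<1$. Moreover,
\begin{equation}\label{basic}
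h_iD_i\le f\le\tau,\qquad\sum_ih_i^2D_i^2\le\sum_{i,j}H_{ij}^2D_iD_j=\tau^2\le f^2\operatorname{rank}(X),\qquad\|D^{1/2}H^\circ D^{1/2}\|\le f.
\end{equation}
The last bound holds because $D^{1/2}H^\circ D^{1/2}$ is the difference of two positive semidefinite matrices of norm at most $f$.

The first lemma collects published results.

\begin{lemma}\label{lemLC}
(a) Let $T$ be a polynomial of degree at most two in a log-concave random vector. If $\pr(|T|\le t)\ge1/2$, then $E|T|^j\le C_jt^j$ for every $j\ge1$, where $C_j$ depends only on $j$ \citep[Theorem 8]{carbery2001}. In particular, $E|T|^j\le C_j(2ET^2)^{j/2}$. If $T$ is affine and nonzero, then $E\exp\{c|T|/(ET^2)^{1/2}\}\le2$ \citep{borell1974}.

(b) A centred log-concave variable $T$ satisfies $|ET^3|\le2(ET^2)^{3/2}$ \citep[Lemma 2]{bubeck2015}, and the Poincar\'e inequality $\var\{g(T)\}\le12E(T^2)E\{g'(T)^2\}$ \citep{bobkov1999}.

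(c) Let $p_1$ be a positive smooth density on $\R^p$ such that $p_1/\phi_p$ is log-concave. Then $\KL(p_0\,\|\,p_1)\le E_{p_0}\|\nabla\log(p_0/p_1)\|^2/2$ for every smooth density $p_0$. Under $p_1$, the $j$th absolute central moment of a $1$-Lipschitz function is at most $C_j$ \citep[Chapter 5]{bakry2014}.
\end{lemma}

\begin{lemma}\label{lemK}
Let $h\in[0,1)$.

(a) We have $0<K_h''\le(1-h)^{-1}$ and $|K_h'''|\le2(K_h'')^{3/2}$. If $v=K_h''(t)$, then
\begin{equation}\label{sc}
v(1+|\delta|v^{1/2})^{-2}\le K_h''(t+\delta)\le v(1-|\delta|v^{1/2})^{-2},
\end{equation}
where the upper bound requires $|\delta|v^{1/2}<1$.

(b) We have $|(\log K'')'|\le2$ and $|\lambda'|\le1$, and each higher derivative of $\lambda$ is bounded.

(c) For every $\eta\in\R$ there is a unique $\zeta=\zeta(\eta,h)$ that equals the mean of the density proportional to $\phi(z)\exp\{\eta z+h(z-\zeta)^2/2\}1(z>0)$. The function $\zeta$ is smooth, $0<\partial_\eta\zeta\le1$, and $\partial_h\zeta(0,0)=\lambda''(0)/2>0$.
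\end{lemma}

\begin{proof}
The derivatives of $K_h$ are the cumulants of a normal law with variance $(1-h)^{-1}$ truncated to a half-line. Such truncation reduces the variance, and Lemma~\ref{lemLC}(b) bounds the third cumulant. Hence $(K_h'')^{-1/2}$ is $1$-Lipschitz, which is \eqref{sc}. Part (b) follows from (a) with $h=0$ and from Lemma~\ref{lemLC}(a).

The equation in (c) is $\zeta=K_h'(\eta-h\zeta)$. Its right-hand side is continuous and nonincreasing in $\zeta$, so there is exactly one solution. The implicit function theorem gives smoothness and $\partial_\eta\zeta=v/(1+hv)\in(0,1]$, where $v=K_h''(\eta-h\zeta)$. At $h=0$ we have $\partial_h\zeta=\cov\{z,(z-\zeta)^2\}/2=\lambda''(\eta)/2$. Finally, $\lambda''(0)=(2/\pi)^{1/2}(4/\pi-1)>0$.
\end{proof}

\begin{lemma}\label{lemS}
The equation for $\bar z$ in \eqref{fixed} has a unique solution. Suppose that $w\in\R^n$ satisfies
\[
K''_{h_i}\{(H^\circ w)_i\}\le BD_i\quad(i=1,\ldots,n),\qquad\|M(H^\circ w)-w\|_D\le R,
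\]
with $8Bf\le1$ and $4B^{1/2}fR\le1$. Then $\|\bar z-w\|_D\le2R$ and $v_i\le4BD_i$ for all $i$.
\end{lemma}

\begin{proof}
Let $\delta$ be the difference of two solutions. Since $0<K''_{h_i}\le(1-h_i)^{-1}$, we have $\delta_i(H^\circ\delta)_i\ge(1-h_i)\delta_i^2$. Summing gives $\delta^\T(H-I_n)\delta\ge0$, so $\delta=0$.

If $\|u-w\|_D\le2R$, then $D_i^{1/2}|\{H^\circ(u-w)\}_i|\le2fR\le B^{-1/2}/2$ by \eqref{basic}. Hence $K''_{h_i}\{(H^\circ u)_i\}\le4BD_i$ by \eqref{sc}. On this ball the map $u\mapsto M(H^\circ u)$ therefore has Lipschitz constant at most $4Bf\le1/2$ in $\|\cdot\|_D$. It maps the ball into itself, so the ball contains a fixed point, which must be $\bar z$.
\end{proof}

\section{Proofs of the theorems, propositions and corollary}\label{secB}

\subsection{Proof of Theorem \ref{thm1}}

By the chain rule, the joint partially-factorized error is $J=\KL(Q\,\|\,P)$, and $\KL_\pfm\le J$. For $\mu\in\R^p$ and positive semidefinite $S$, the formula for $\Pi$ gives
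\begin{equation}\label{gauss}
\begin{split}
\KL\{\N_p(\mu,I_p+S)\,\|\,\Pi\}={}&\log Z+\|\mu\|^2/2+\{\tr S-\log\det(I_p+S)\}/2\\
&-\sum_iE\,K\{a_i^\T\mu+(h_i+a_i^\T Sa_i)^{1/2}G\}.
\end{split}
\end{equation}
We must show that $J$ is smaller than this quantity when $S=0$.

Let $\zeta_i=\zeta(a_i^\T\mu,h_i)$, and let $\tilde Q$ be the product of the densities
\[
Z_i^{-1}\phi(z_i)\exp\{(a_i^\T\mu)z_i+h_i(z_i-\zeta_i)^2/2\}1(z_i>0).
\]
Its mean is $\zeta=(\zeta_1,\ldots,\zeta_n)^\T$, so $E_{\tilde Q}(z^\T Hz)=\|A\zeta\|^2+\sum_ih_i\var_{\tilde Q}(z_i)$. The variance terms cancel in $\KL(\tilde Q\,\|\,P)$. Since $Q$ is the best product approximation,
\[
J\le\KL(\tilde Q\,\|\,P)=\log Z+\mu^\T A\zeta-\|A\zeta\|^2/2-\sum_i\log Z_i\le\log Z+\|\mu\|^2/2-\sum_i\log Z_i.
\]
The Hubbard--Stratonovich identity $\exp(t^2/2)=E\exp(tG)$ and Jensen's inequality give
\[
\log Z_i=\log E\exp\{K(a_i^\T\mu+h_i^{1/2}G)-h_i^{1/2}\zeta_iG\}\ge E\,K(a_i^\T\mu+h_i^{1/2}G).
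\]
The inequality is strict when $h_i>0$, because $K$ is strictly convex. Since $X\ne0$, some $h_i$ is positive. Comparison with \eqref{gauss} completes the proof.\qed

\subsection{Proof of Proposition \ref{prop1} and Theorem \ref{thm2}}

\begin{proof}[Proof of Proposition \ref{prop1}]
The function $\eta K''(\eta)/K'(\eta)$ is continuous on $(0,\infty)$, with limits $0$ and $1$ at the two ends. Choose $\eta$ at which it equals $f$. Put $\chi=\eta/K'(\eta)\in(0,1)$ and $s=\chi/(1-\chi)$. Then every $h_i$ equals $h=\chi/n$, the mode is $\hat\theta=nh^{1/2}K'(\eta)$, and $\eta_i=\eta$. The posterior density of $\theta-\hat\theta$ is proportional to $\phi(t)\exp\{L_n(t)\}$, where
\[
L_n(t)=n\{K(\eta+h^{1/2}t)-K(\eta)-K'(\eta)h^{1/2}t\}\to ft^2/2,\qquad0\le L_n(t)\le\chi t^2/2.
\]
Dominated convergence gives the limit of the exact law, and also $\KL_\mf=\log E\exp\{L_n(G)\}-E\{L_n(G)\}\to k(f)$.

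By uniqueness, all entries of $\bar z$ are equal, and $\bar z_1=K_h'\{(\chi-h)\bar z_1\}$. At $h=0$ this equation has the solution $K'(\eta)$, where the right-hand side has derivative $f<1$. The implicit function theorem gives $\bar z_1=K'(\eta)+O(n^{-1})$, and hence $v_i\to K''(\eta)$. Under $q_\pfm$,
\[
\theta-\hat\theta=G+h^{1/2}\sum_i(z_i-\bar z_i)+O(n^{-1/2}),
\]
which converges to $\N(0,1+f)$ by Lyapunov's theorem. The divergence is jointly lower semicontinuous under weak convergence, so $\liminf\KL_\pfm\ge\KL[\N(0,1+f)\,\|\,\N\{0,(1-f)^{-1}\}]=k(f^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The function $k$ increases continuously from $0$ to $\infty$. Applying Proposition~\ref{prop1} with parameters increasing to $f$ gives $\Psi\{k(f)\}\ge k(f^2)$. Now
\[
k(f)-k(f^2)=\{\log(1+f)-f(1-f)\}/2<(\log2)/2,
\]
and $k(f^2)/k(f)^2\to4$ as $f\to0$. With Theorem~\ref{thm1}, this proves (a) and the lower bound in (b). The final assertion follows from (a) and (b). It remains to show that $\KL_\pfm\le\{4+o(1)\}\KL_\mf^2$ along any sequence of datasets with $\KL_\mf\to0$. From here on, $f$ is as in \eqref{defF}.

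\medskip\noindent\textsc{Step 1: $\tau^2\le\{4+o(1)\}\KL_\mf$.}
Put $g_i=a_i^\T Fa_i\le h_i$ and $t_0=\{1+(2f)^{1/2}\}^{-2}\in(1/6,1)$. For $s\in[0,1]$ we have $D_i(h_i+sg_i)\le2f$. Hence \eqref{sc} and Jensen's inequality give $EK''\{\eta_i+(h_i+sg_i)^{1/2}G\}\ge t_0D_i$. By Gaussian integration by parts,
\[
\frac{d}{ds}\sum_iEK\{\eta_i+(h_i+sg_i)^{1/2}G\}\ge\frac{t_0}2\sum_iD_ig_i=\frac{t_0\tau^2}2.
\]
Apply \eqref{gauss} with $\mu=\hat\theta$ and $S=t_0F$, and use $x-\log(1+x)\le x^2/2$ for $x\ge0$. This gives $0\le\KL_\mf+t_0^2\tau^2/4-t_0^2\tau^2/2$, that is, $t_0^2\tau^2\le4\KL_\mf$. Thus $\tau\to0$, then $f\to0$ and $t_0\to1$, and the claim follows.

\medskip\noindent\textsc{Step 2: $v_i\le\{1+o(1)\}D_i$ uniformly in $i$.}
Let $\hat z_i=K'(\eta_i)$. The mode equation is $\hat\theta=A\hat z$, so $(H^\circ\hat z)_i=\eta_i-h_i\hat z_i$. For $s\in[0,h_i]$, let $E_s$ denote expectation under the log-concave density proportional to $\phi(z)\exp\{\eta_iz+s(z-\hat z_i)^2/2\}1(z>0)$, and put $\sigma^2(s)=E_s(z-\hat z_i)^2$. Then $\sigma^2(0)=D_i$, and Lemma~\ref{lemLC}(a) gives
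\[
\frac{d}{ds}\sigma^2(s)=\tfrac12\var_s\{(z-\hat z_i)^2\}\le C\sigma^4(s),\qquad
\Big|\frac{d}{ds}E_s(z)\Big|=\tfrac12\big|\cov_s\{z,(z-\hat z_i)^2\}\big|\le C\sigma^3(s).
\]
Since $h_iD_i\le f\to0$, the first inequality integrates to $\sigma^2(s)\le(1+Cf)D_i$. Evaluating at $s=h_i$, we obtain
\[
K''_{h_i}\{(H^\circ\hat z)_i\}\le(1+Cf)D_i,\qquad|K'_{h_i}\{(H^\circ\hat z)_i\}-\hat z_i|\le Ch_iD_i^{3/2}.
\]
By \eqref{basic}, Lemma~\ref{lemS} eventually applies with $w=\hat z$, $B=2$ and $R=C\tau$. Hence $D_i^{1/2}|\{H^\circ(\bar z-\hat z)\}_i|\le Cf\tau$, and \eqref{sc} proves the claim.

\medskip\noindent\textsc{Step 3: truncation of the likelihood ratio.}
Unless marked otherwise, expectations now refer to $z\sim Q$ and $Y=Az+G$. Put $W=(z-\bar z)^\T H^\circ(z-\bar z)/2$. Then $EW=0$, and \eqref{fixed} gives $P/Q=\exp(W-J)$. Therefore
\[
\KL_\pfm=\log E(e^W)-E\log E(e^W\mid Y),\qquad EW^2=\sum_{i<j}H_{ij}^2v_iv_j\le\{1+o(1)\}\tau^2/2.
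\]
By Chebyshev's inequality, $Q(|W|\le2\tau)\ge3/4$ eventually. By Theorem~\ref{thm1}, $J\to0$, so Pinsker's inequality gives $P(|W|\le2\tau)\ge1/2$ eventually. Both laws are log-concave. Lemma~\ref{lemLC}(a) thus shows that, for each fixed $j$, the $j$th moment of $|W|$ is $O(\tau^j)$ under both. In particular, $E\{e^W1(W>1)\}=e^JP(W>1)=O(\tau^6)$.

Let $U=\exp[\max\{-1,\min(W,1)\}]$ and $N=\max(0,-1-W)$. Then $EN=O(\tau^6)$ and $\log E(e^W)\le\log EU+O(\tau^6)$. Also $e^W\ge Ue^{-N}$. Jensen's inequality, under the conditional law weighted by $U$, therefore gives
\[
\log E(e^W\mid Y)\ge\log E(U\mid Y)-e^2E(N\mid Y).
\]
The variable $L=E(U\mid Y)/EU$ has mean $1$ and lies in $[e^{-2},e^2]$. We conclude that
\begin{equation}\label{trunc}
\KL_\pfm\le E(L-1-\log L)+O(\tau^6)\le\var(L)/2+CE|L-1|^3+O(\tau^6).
\end{equation}

\medskip\noindent\textsc{Step 4: attenuation by the Gaussian noise.}
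Let $u_i=(z_i-\bar z_i)/v_i^{1/2}$, $\tilde A=A\diag(v_i^{1/2})$ and $\rho=\|\tilde A\|^2$. By Step 2, $\rho\le\{1+o(1)\}\tau$. Set $Y'=\rho^{1/2}u+G'$, with $G'$ an independent standard Gaussian vector. Jointly with $z$, the vector $Y$ has the law of
\[
A\bar z+\rho^{-1/2}\tilde AY'+(I_p-\tilde A\tilde A^\T/\rho)^{1/2}G.
\]
Hence $\var[E\{g(u)\mid Y\}]\le\var[E\{g(u)\mid Y'\}]$ for every square-integrable $g$.

By Lemma~\ref{lemLC}(b) and tensorization, $u$ has Poincar\'e constant at most $12$. For a bounded function $b$, we have $\nabla_uE\{b(Y')\mid u\}=\rho^{1/2}E\{b(Y')G'\mid u\}$. By Bessel's inequality, its squared norm is at most $\rho\var\{b(Y')\mid u\}$. Thus $\var[E\{b(Y')\mid u\}]\le12\rho\var\{b(Y')\}$. The two conditional expectations are adjoint operators on centred square-integrable functions, so also
\begin{equation}\label{maxcor}
\var[E\{g(u)\mid Y'\}]\le12\rho\var\{g(u)\}.
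\end{equation}

For $W$ we need the sharp constant. The variables $\tilde u_i=E(u_i\mid Y_i')$ are independent and centred. As a function of $Y_i'$, $\tilde u_i$ has derivative $\rho^{1/2}\var(u_i\mid Y_i')$. Poincar\'e constants are subadditive under convolution, so that of $Y_i'$ is at most $1+12\rho$. By \eqref{maxcor} with $g(u)=u_i^2$,
\[
E\tilde u_i^2\le(1+12\rho)\rho\,E[\{E(u_i^2\mid Y_i')\}^2]\le\rho(1+C\rho).
\]
Since $E(W\mid Y')=\sum_{i<j}H_{ij}(v_iv_j)^{1/2}\tilde u_i\tilde u_j$, it follows that
\[
\var\{E(W\mid Y)\}\le\rho^2(1+C\rho)^2EW^2\le\{1+o(1)\}\tau^4/2.
\]
Next, $|U-1-W|\le CW^2$. Hence $EU\to1$, and \eqref{maxcor} gives $\var\{E(U-1-W\mid Y)\}=O(\tau^5)$. Therefore $\var(L)\le\{1+o(1)\}\tau^4/2$. Finally, $E|L-1|^6\le CE|W|^6=O(\tau^6)$, so H\"older's inequality gives
\[
E|L-1|^3\le\{\var(L)\}^{3/4}(E|L-1|^6)^{1/4}=O(\tau^{9/2}).
\]
By \eqref{trunc} and Step 1, $\KL_\pfm\le\{1+o(1)\}\tau^4/4\le\{4+o(1)\}\KL_\mf^2$.
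\end{proof}

\subsection{Proof of Proposition \ref{prop2}}

After the change of signs in Section~\ref{secA}, group $(r,j)$ has the linear predictors $\alpha_r\beta_0\pm\gamma_r\beta_{rj}$, each repeated $r$ times. Every column of $X$ sums to zero, so $\hat\beta=0$. The matrix $X^\T X$ is diagonal, with entry $12\gamma^2$ for $\beta_0$ and $2r\gamma_r^2$ for $\beta_{rj}$. All remainders below are uniform in $m$.

\medskip\noindent\textsc{Step 1: choice of $\gamma_2$.}
Let $p_r(b)$ be the density proportional to $\phi(b)\{\Phi(\gamma_rb)\Phi(-\gamma_rb)\}^r$, and let $\Lambda_r=E_{p_r}\{\lambda(\gamma_rb)\}$. This density is symmetric. Since $4\Phi(t)\Phi(-t)=1-2t^2/\pi+O(t^4)$, its second, fourth and sixth moments are $1-4r\gamma_r^2/\pi+O(\gamma_r^4)$, $3+O(\gamma_r^2)$ and $O(1)$. Write $\lambda_j=\lambda^{(j)}(0)$. Taylor's theorem and Lemma~\ref{lemK}(b) give
\[
\Lambda_r=\lambda_0+\lambda_2\gamma_r^2/2+(\lambda_4/8-2r\lambda_2/\pi)\gamma_r^4+O(\gamma_r^6).
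\]
If $\gamma_2^2=\gamma^2+x\gamma^4$ with $x\in[0,2]$, then $\Lambda_2-\Lambda_1=\lambda_2\gamma^4(x-4/\pi)/2+O(\gamma^6)$. As $\lambda_2>0$, the intermediate value theorem gives $x=4/\pi+O(\gamma^2)$ for which
\begin{equation}\label{balance}
\Lambda_1=\Lambda_2.
\end{equation}
Fix this value. Then $\|V-I_p\|\le C\gamma^2$. The rows of type $r$ have leverage
\[
h_{(r)}=\gamma_r^2/(1+2r\gamma_r^2)+\alpha_r^2/(1+12\gamma^2)\le C\gamma^2.
\]
Since $\alpha_1^2>\alpha_2^2$, for small $\gamma$ we have
\begin{equation}\label{lev}
h_{(1)}-h_{(2)}\ge(2-4/\pi)\gamma^4-C\gamma^6\ge\gamma^4/2.
\end{equation}

\medskip\noindent\textsc{Step 2: accuracy of mean-field.}
Let $p_0(\beta)=\phi(\beta_0)\prod_{r,j}p_r(\beta_{rj})$. Up to an additive constant,
\[
\log\frac{p(\beta\mid y)}{p_0(\beta)}=\sum_{r,j}\sum_\pm r\{\log\Phi(\alpha_r\beta_0\pm\gamma_r\beta_{rj})-\log\Phi(\pm\gamma_r\beta_{rj})\}.
\]
Since $|\lambda'|\le1$, the derivative in $\beta_{rj}$ is at most $C\gamma\alpha|\beta_0|$ in absolute value. The squares of these derivatives sum to at most $C\gamma^4\beta_0^2$. The derivative in $\beta_0$ is within $12\gamma^2|\beta_0|$ of $\sum_{r,j}\sum_\pm r\alpha_r\lambda(\pm\gamma_r\beta_{rj})$. Under $p_0$, this sum has mean $4m\alpha(\Lambda_1-\Lambda_2)=0$ and variance at most $Cm\alpha^2\gamma^2=C\gamma^4$. Lemma~\ref{lemLC}(c) gives $\KL\{p_0\,\|\,p(\beta\mid y)\}\le C\gamma^4$.

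Likewise, $|\{\log(p_r/\phi)\}'(b)|\le C\gamma^2|b|$, so $\KL(p_r\,\|\,\phi)\le C\gamma^4$. Let $u$ be a unit vector. The Shannon--Stam inequality \citep{dembo1991} states that, for independent coordinates $\beta_l$, the entropy of $u^\T\beta$ is at least the average of their entropies with weights $u_l^2$. Under $p_0$, the second moment of $u^\T\beta$ is the same weighted average of the second moments. Hence the law of $u^\T\beta$ under $p_0$ has divergence at most $C\gamma^4$ from $\N(0,1)$. By two applications of Pinsker's inequality, the posterior law of $u^\T\beta$ is within $C\gamma^2$ of $\N(0,1)$ in total variation. So is its mean-field law $\N(0,u^\T Vu)$. This proves (a).

\medskip\noindent\textsc{Step 3: bias of the partially-factorized solution.}
The mean $\bar\beta=VX^\T\bar z$ satisfies $\bar\beta=X^\T(\bar z-X\bar\beta)$. Since $X\bar\beta=H\bar z$, equation \eqref{fixed} reads $\bar z_i=\zeta(x_i^\T\bar\beta,h_i)$. Exchanging the rows with signs $+$ and $-$ within a group leaves $H$ unchanged. By uniqueness it also leaves $\bar z$ unchanged, so $\bar\beta_{rj}=0$. With $\psi(\eta,h)=\zeta(\eta,h)-\eta$, the remaining equation is
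\[
\bar\beta_0=4m\alpha\{\psi(2\alpha\bar\beta_0,h_{(1)})-\psi(-\alpha\bar\beta_0,h_{(2)})\}.
\]
By Lemma~\ref{lemK}(c), the right-hand side has slope in $[-12\gamma^2,0]$ as a function of $\bar\beta_0$. By the same lemma and \eqref{lev}, its value at zero is at least $cm\alpha\gamma^4=cm^{1/2}\gamma^5$. Hence $\bar\beta_0\ge cm^{1/2}\gamma^5/(1+12\gamma^2)$.

Put $\sigma^2=(1+12\gamma^2)^{-1}$, and let $x_{i0}$ be the entry of $x_i$ that multiplies $\beta_0$. Under $q_\pfm$ we have $\beta_0=\bar\beta_0+\sigma(G+T)$, where $T=\sigma\sum_ix_{i0}(z_i-\bar z_i)$. The summands are independent, centred and log-concave, and $v_i\le(1-h_i)^{-1}\le2$. Thus
\[
ET^2\le C\gamma^2,\qquad|ET^3|\le Cm\alpha^3=Cm^{-1/2}\gamma^3,\qquad ET^4\le C\gamma^4.
\]
This proves (b). Taylor's theorem gives $E\Phi(T)=1/2+O(\gamma^4+m^{-1/2}\gamma^3)$. Since $\pr(|T|\le1)\ge1/2$ and $\bar\beta_0>0$,
\begin{equation}\label{signq}
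\pr_{q_\pfm}(\beta_0>0)=E\Phi(\bar\beta_0/\sigma+T)\ge1/2+c\min(1,m^{1/2}\gamma^5)-C(\gamma^4+m^{-1/2}\gamma^3).
\end{equation}

\medskip\noindent\textsc{Step 4: the exact marginal.}
Let $U_r(s,b)=r\log\{\Phi(s+\gamma_rb)\Phi(s-\gamma_rb)\}$ and $\ell_r(s)=\log\int\exp\{U_r(s,b)\}\phi(b)\,db$. The posterior density of $\beta_0$ is proportional to $\phi(t)\exp\{\ell(t)\}$, where $\ell(t)=m\sum_r\{\ell_r(\alpha_rt)-\ell_r(0)\}$. By Pr\'ekopa's theorem, $\ell$ is concave. By \eqref{balance}, $\ell'(0)=4m\alpha(\Lambda_1-\Lambda_2)=0$, so $\ell\le0$.

With primes denoting derivatives in $s$, and moments taken under the density proportional to $\exp\{U_r(s,b)\}\phi(b)$,
\[
\ell_r''=EU_r''+\var(U_r'),\qquad\ell_r'''=EU_r'''+3\cov(U_r',U_r'')+E(U_r'-EU_r')^3.
\]
By Lemma~\ref{lemK}(b), $U_r''$ and $U_r'''$ are bounded and $U_r'$ is Lipschitz in $b$. Lemma~\ref{lemLC}(c) then gives $|\ell_r''|+|\ell_r'''|\le C$. Hence $-C\gamma^2t^2\le\ell(t)\le0$ and $|\ell(t)-\ell(-t)|\le Cm^{-1/2}\gamma^3|t|^3$. It follows that $|\pr(\beta_0>0\mid y)-1/2|\le Cm^{-1/2}\gamma^3$. With \eqref{signq}, this proves (c).\qed

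\subsection{Proof of Theorem \ref{thm3} and Corollary \ref{cor1}}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm3}]
Consider a dataset of rank at most $d$ with $e_\mf\le\eps$, and put $\Delta=\eps^2+d^{1/2}\eps^{5/2}$. Since $e_\pfm\le1$, we may assume that $\Delta$, and hence $\eps$, is below a small universal constant. The plan is to show that the exact latent means nearly solve \eqref{fixed}, and then to use contraction. This is a standard strategy for spin systems; see, e.g., \citet{lee2025}. Here the variables are unbounded, and the weakness of their interactions has to be deduced from the accuracy of mean-field.

\medskip\noindent\textsc{Step 1: consequences of $e_\mf\le\eps$.}
For a unit vector $u$, the posterior law of $u^\T(\theta-\hat\theta)$ is that of $G+T$, where $T=u^\T(Az-\hat\theta)$ and $z\sim P$. By \eqref{defe}, $\pr(|G|\le1)-\pr(|G+T|\le1)\le2\eps$. For fixed $t$ we have $\pr(|G|\le1)-\pr(|G+t|\le1)\ge c\min(t^2,1)$, so $E\min(T^2,1)\le C\eps$. Lemma~\ref{lemLC}(a) and the Paley--Zygmund inequality give $\pr(T^2\ge ET^2/2)\ge c$. As $\eps$ is small, we conclude that
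\begin{equation}\label{smallT}
E_P(T^2)\le C\eps,\qquad E_P\exp(6|T|)\le2.
\end{equation}
In particular, $\delta_i=a_i^\T(\theta-\hat\theta)$ satisfies $E\exp(6|\delta_i|)\le C$ under the posterior. By Lemma~\ref{lemK}(b), $\var(z_i\mid\theta)/D_i$ lies between $e^{-2|\delta_i|}$ and $e^{2|\delta_i|}$, and $|E(z_i\mid\theta)-K'(\eta_i)|\le D_i|\delta_i|e^{2|\delta_i|}$. The law of total variance gives $\var_P(z_i)\le CD_i$, and also $\var_P(T)\ge E\{\var(T\mid\theta)\}\ge c\,u^\T Fu$. Therefore
\begin{equation}\label{smallf}
\var_P(z_i)\le CD_i,\qquad f\le C\eps.
\end{equation}

\medskip\noindent\textsc{Step 2: an approximate fixed point.}
Fix a unit vector $u$ and put $\omega=A^\T u$, so that $\|D^{1/2}\omega\|^2\le f$. For $|s|\le1$, let $P_s$ be the log-concave density proportional to $P(z)\exp(s\omega^\T z)$. By \eqref{smallT}, $E_P\{(P_s/P)^2\}\le C$. For every linear function $l$, the Cauchy--Schwarz inequality and Lemma~\ref{lemLC}(a) give
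\begin{equation}\label{tilt}
\var_{P_s}(l)\le C\{E_P(l-E_Pl)^4\}^{1/2}\le C\var_P(l).
\end{equation}
In the rest of this step, moments refer to $P_s$. Given the other coordinates, $z_i$ has mean $K_{h_i}'(T_i)$ and variance $K_{h_i}''(T_i)$, where
\[
T_i=(H^\circ z)_i+s\omega_i=a_i^\T Az-h_iz_i+s\omega_i.
\]
Let $w=E(z)$ and $t_i=E(T_i)=(H^\circ w)_i+s\omega_i$. By \eqref{basic} and \eqref{smallT}--\eqref{tilt},
\[
\var(T_i)\le Ch_i\eps,\qquad E\{K_{h_i}''(T_i)\}+\var\{K_{h_i}'(T_i)\}=\var(z_i)\le CD_i.
\]
By Markov's inequality, there is a point within $C\eps^{1/2}$ of $t_i$ at which $K_{h_i}''\le CD_i$. Since $D_i\le1$ and $\eps$ is small, \eqref{sc} gives universal constants $B$ and $c_0$ such that
\begin{equation}\label{window}
K_{h_i}''(t)\le BD_i\qquad\text{whenever }D_i^{1/2}|t-t_i|\le c_0.
\end{equation}

Define $R_i=K_{h_i}'(T_i)-K_{h_i}'(t_i)-K_{h_i}''(t_i)(T_i-t_i)$. Then $ER_i=w_i-K_{h_i}'(t_i)$ and $\var(R_i)\le CD_i$. On the event $\Omega_i=\{D_i^{1/2}|T_i-t_i|\le c_0\}$, Lemma~\ref{lemK}(a) and \eqref{window} give $|R_i|\le CD_i^{3/2}(T_i-t_i)^2$. The fourth-moment bound in Lemma~\ref{lemLC}(a) gives $\pr(\Omega_i^c)\le C(D_ih_i\eps)^2\le1/2$. Hence
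\[
|ER_i|\pr(\Omega_i)\le E(|R_i|1_{\Omega_i})+\{\var(R_i)\pr(\Omega_i^c)\}^{1/2}\le CD_i^{3/2}h_i\eps.
\]
Summing squares, and using \eqref{basic} and \eqref{smallf}, yields
\begin{equation}\label{resid}
\|w-M(H^\circ w+s\omega)\|_D\le C\eps\tau\le Cd^{1/2}\eps^2.
\end{equation}

\medskip\noindent\textsc{Step 3: comparison with $Q$.}
Since $\|D^{1/2}\omega\|\le f^{1/2}\le c_0$, the bounds \eqref{window} and \eqref{resid} show that $w$ satisfies the hypotheses of Lemma~\ref{lemS} with $R=C(d^{1/2}\eps^2+\eps^{1/2})$. The smallness conditions hold because $f\le C\eps$ and $fR\le C(d^{1/2}\eps^3+\eps^{3/2})$. Thus $v_i\le4BD_i$ and $\|D^{1/2}H^\circ(\bar z-w)\|\le2fR\le c_0$. Using \eqref{window} and \eqref{resid} again,
\[
|\omega^\T\{w-M(H^\circ\bar z+s\omega)\}|\le f^{1/2}(Cd^{1/2}\eps^2+2BfR)\le C\Delta.
\]
The left-hand side is $|g'(s)|$, where $g(s)=\log E_P\exp(s\omega^\T z)-\log E_Q\exp(s\omega^\T z)$.

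We also have $\var_Q(\omega^\T z)\le4Bf\le C\eps$, so the argument for \eqref{tilt} applies to the tilts of $Q$. Under all these tilts of $P$ and $Q$, the fourth cumulant of $\omega^\T z$ is therefore $O(\eps^2)$. Hence $|g^{(4)}|\le C\eps^2$ on $[-1,1]$. From
\[
g'(\pm1)=g'(0)\pm g''(0)+g'''(0)/2+O(\eps^2)
\]
we deduce that $g'(0)$, $g''(0)$ and $g'''(0)$ are all $O(\Delta)$. In other words, the first three cumulants $\kappa_1,\kappa_2,\kappa_3$ of $\omega^\T z$ under $P$ and under $Q$ differ by $O(\Delta)$. Under either law, Taylor's theorem gives, uniformly in $t$,
\[
\pr(u^\T\theta\le t)=E\Phi(t-\omega^\T z)=\Phi(t-\kappa_1)+\frac{\kappa_2}2\Phi''(t-\kappa_1)-\frac{\kappa_3}6\Phi'''(t-\kappa_1)+O(\eps^2).
\]
The derivatives of $\Phi$ are bounded, as are $\kappa_2$ and $\kappa_3$. Subtracting the two expansions gives $e_\pfm\le C\Delta$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm3}]
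For $x\in(0,1/2]$, the Kolmogorov distance between $\N(0,1-x)$ and $\N(0,1)$ lies between $cx$ and $Cx$. In Proposition~\ref{prop1}, the limiting ratios of approximate to exact variance are $1-f$ and $1-f^2$. Weak convergence to a continuous law implies convergence in Kolmogorov distance. Taking $f$ to be a small multiple of $\eps$, and $n$ large, therefore gives $\mathcal E(d,\eps)\ge c\eps^2$.

Next, let $\gamma^2=c_1\eps$, with $c_1$ so small that Proposition~\ref{prop2} applies and gives $e_\mf\le\eps$. Let $C_1\ge1$ be a large constant. If $d<4C_1\gamma^{-2}$, then $d^{1/2}\eps^{5/2}\le C\eps^2$ and the previous bound suffices. Otherwise take $m=\lfloor(d-1)/2\rfloor\ge d/4\ge C_1\gamma^{-2}$. Then
\[
\gamma^4+m^{-1/2}\gamma^3\le2\gamma^4\le2\min(c_1^2,\,C_1^{-1/2}m^{1/2}\gamma^5).
\]
For $c_1$ small and $C_1$ large, Proposition~\ref{prop2}(c) gives $e_\pfm\ge c\min(1,m^{1/2}\gamma^5)$, and hence $\mathcal E(d,\eps)\ge c\min(1,d^{1/2}\eps^{5/2})$. The two lower bounds together prove the claim.
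\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Part (a) is the upper bound in Theorem~\ref{thm3} with $\eps=e_\mf$, and part (b) follows from the lower bound. For (c), use Proposition~\ref{prop2} with $\gamma^2=c_1\eps$ and $m=\lfloor(d-1)/2\rfloor$. Then $e_\mf\le\eps$, $\gamma\to0$ and $m^{1/2}\gamma^5\to\infty$. Parts (a) and (b) of that proposition give the statements on the marginals of $\beta_0$, and hence $e_\pfm\to1$. Since $\hat\beta=0$, every mean-field predictive probability without offset equals $1/2$, so every exact one is within $\eps$ of $1/2$. This gives $e^0_\pfm\le1/2+\eps$. Letting $x$ tend to infinity along the coordinate of $\beta_0$ gives $e^0_\pfm\ge\pr_{q_\pfm}(\beta_0>0)-1/2-\eps$, which tends to $1/2$.
\end{proof}

\end{document}
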